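\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\Extr}{Extr}

\title{Why is the replica-symmetric overlap stationary at equal class weights?\\ A short proof for a symmetric toy model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Obuchi and Tanaka analyzed class-wise reweighting for a linear classifier trained on two Gaussian classes. For equal variances, zero bias and a symmetric loss, they found that the replica-symmetric overlap with the true direction is stationary at equal weights, whatever the class imbalance. We prove this by one application of the chain rule, without computing any entry of a Jacobian. The proof assumes only the differentiability and nondegeneracy of the solution that the original argument also needs; both are automatic for convex $C^2$ losses. We then ask, for the same replica-symmetric equations, whether the stationary point is a maximum. Whenever the unweighted equations have a solution, it maximizes the overlap for the zero-one, hinge and exponential losses, and for the logistic cross entropy with noise level $\sigma\le1$. For the cross entropy with large $\sigma$ we give a counterexample.
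\end{abstract}

\section{Introduction}
When some classes in a dataset are much rarer than others, it is customary to resample the data or to reweight the loss. Experiments with deep networks suggest that this is best postponed until the features have been learned~\citep{cao,kang}. One would like a simple reason why feature learning should not profit from the correction.

\citet{OT}, hereafter OT, addressed this question in a toy model with two Gaussian classes. They measured feature learning by the overlap $m$ between the learned direction and the true one, and computed $m$ in high dimension under the replica symmetric (RS) ansatz. Let $s_+$ and $s_-=1-s_+$ be the class weights. Their main analytical result is that, for equal class variances and zero bias,
\begin{equation}\label{eq:main}
\left.\frac{dm}{ds_+}\right|_{s_+=1/2}=0
\end{equation}
for a general symmetric loss and any class imbalance. Together with numerical solutions for two losses, they took this as evidence that $m$ is largest at $s_+=1/2$. Their derivation (sec.~3.4 and Appendix~C of OT) differentiates five coupled equations, expresses the coefficients as Gaussian integrals involving two derivatives of the loss, multiplies the resulting matrices, and checks that two ratios coincide.

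In this paper we show that none of these coefficients is needed. The RS equations can be written as $\sum_y r_yF(m,\tau_y)=0$, where $r_y$ are the class probabilities, $F$ is the same $\R^2$-valued function for both classes, and $\tau_y$ is the weight $s_y$ times an unknown common scale. To first order around equal weights, only the mean of the $\tau_y$ enters. A change of the weights is thus indistinguishable from a change of the scale, and $m$ does not move. This proves Eq.~\eqref{eq:main} along any differentiable, nondegenerate solution (Theorem~\ref{thm:main}), which is the generality of the original argument.

The same form of the equations lets us examine maximality, which Eq.~\eqref{eq:main} leaves open. We prove that an unweighted RS solution has the largest overlap for the zero-one, hinge and exponential losses, and for the logistic cross entropy when the noise level satisfies $\sigma\le1$. This covers the equal-variance, zero-bias curves plotted by OT. We also prove that maximality can fail for the cross entropy when $\sigma$ is large. For general losses and parameters, therefore, ``stationary'' cannot be replaced by ``maximal''. Like the result of OT, these are statements about the RS equations; we do not prove that the ansatz is exact.

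Section~\ref{sec:setup} describes the model and earlier work. Section~\ref{sec:analysis} obtains the RS equations, proves Eq.~\eqref{eq:main}, and gives the supplementary results. Section~\ref{sec:conclusion} concludes.

\section{Problem setup, formulation, and related work}\label{sec:setup}
\subsection{Data-generation process}
Fix $\bm w_0\in\R^N$ with $\|\bm w_0\|^2=N$, and fix $\sigma>0$. A label $y=\pm1$ is drawn with probability $r_\pm$, where $r_++r_-=1$. The input is $\bm x=y\bm w_0/\sqrt N+\bm\xi$, with $\bm\xi\sim\mathcal N(\bm 0,\sigma^2I_N)$ independent of $y$. The dataset consists of $M=\alpha N$ independent pairs $(\bm x_\mu,y_\mu)$. Because the two classes have the same variance, the signed input
\[
\bm\eta_\mu=y_\mu\bm x_\mu\sim\mathcal N(\bm w_0/\sqrt N,\sigma^2I_N)
\]
is independent of its label $y_\mu$.

\subsection{Classifier and loss}
The classifier acts on the feature $h=\bm w^\top\bm x/\sqrt N$, with $\|\bm w\|^2=N$ and no bias. The loss is symmetric, meaning that it is unchanged under $(h,y)\to(-h,-y)$. It can therefore be written as $\ell(yh)$. Examples of $\ell(h)$ are the zero-one loss $\bm 1\{h<0\}$,\footnote{OT set $\ell(0)=1/2$. Taking $\ell(0)=0$ leaves the infimum in Eq.~\eqref{eq:U} unchanged and makes it attained.} the hinge loss $\max(1-h,0)$, the exponential loss $e^{-h}$, and the logistic cross entropy (CE) $\log(1+e^{-2h})$. The estimator minimizes
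\[
\mathcal H(\bm w)=\sum_{\mu=1}^M s_{y_\mu}\,\ell(\bm w^\top\bm\eta_\mu/\sqrt N),\qquad s_\pm\ge0,\quad s_++s_-=1,
\]
and its quality is the overlap $m=\bm w^\top\bm w_0/N$.

\subsection{Statistical mechanical formulation}
Let $Z$ be the integral of $e^{-\beta\mathcal H}$ over the sphere, and let $\phi=-(\beta N)^{-1}\E\log Z$ be the free energy. The replica method evaluates $\E Z^n$ for integer $n$ by a saddle point as $N\to\infty$, continues the result to $n\to0$, and finally lets $\beta\to\infty$. The RS ansatz restricts the $n$ replicas to $\bm w_i^\top\bm w_0=Nm$ and $\bm w_i^\top\bm w_j=Nq$ for $i\ne j$, with $q=1-\chi/\beta$ and $0<\chi<\infty$. Here, as in OT, this formal prescription is what defines the RS overlap.

\subsection{Related work}
The model, its RS equations and Eq.~\eqref{eq:main} are due to OT, who also identified the symmetry of the loss as the relevant hypothesis. Theirs is the only earlier proof of Eq.~\eqref{eq:main} that we know. They use the equivalence of the two classes to simplify the coefficients after computing them, whereas we use it to avoid the computation.

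The replica calculation below is the standard one of \citet{GD}. Equations written with proximal maps were established for convex losses on Gaussian mixtures by \citet{mignacco} and \citet{loureiro}. \citet{stromberg} treated class weights for convex losses with a trained bias, in order to minimize the worst-class error. In their equations the weight already appears as a rescaling of the proximal parameter, as it does in ours. Weights that are independent of the data, as $s_{y_\mu}$ is of $\bm\eta_\mu$, also occur in high-dimensional studies of the bootstrap~\citep{EKP,clarte}.

The general idea that symmetry forces a critical point is classical; see \citet{palais} and the account of the Purkiss principle by \citet{waterhouse}. Our proof is a weighted variant of this idea. Note that the reflection $s_+\to1-s_+$ alone would give Eq.~\eqref{eq:main} only for $r_+=1/2$.

\section{Theoretical analysis}\label{sec:analysis}
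\subsection{Overview}
To be self-contained, we first carry out the RS prescription in sec.~\ref{sec:eos} and obtain the equations of state (EOS). Everything after that point is rigorous. Section~\ref{sec:proof} contains the whole proof of Eq.~\eqref{eq:main}. Sections~\ref{sec:max} and~\ref{sec:finite} and the appendices go beyond what OT derived, and that proof does not depend on them.

\subsection{Energy and EOS under the RS ansatz}\label{sec:eos}
For an RS configuration, the fields $\bm w_i^\top\bm\eta/\sqrt N$ are distributed as $m+\sigma(\sqrt q\,z+\sqrt{1-q}\,t_i)$, with $z,t_1,\dots,t_n$ independent standard Gaussians. The components of the $\bm w_i/\sqrt N$ orthogonal to $\bm w_0$ have Gram determinant $(1-q)^{n-1}\{1-q+n(q-m^2)\}$. To exponential order, the volume of these configurations is proportional to the $(N/2)$th power of that determinant. The term of order $n$ in $N^{-1}\log\E Z^n$ is thus, up to a constant,
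\[
-\beta\phi=\Extr_{m,q}\Bigl\{\frac{\log(1-q)}2+\frac{q-m^2}{2(1-q)}
+\alpha\sum_yr_y\,\E_z\log\E_t\,e^{-\beta s_y\ell(m+\sigma\sqrt q\,z+\sigma\sqrt{1-q}\,t)}\Bigr\}.
\]
Put $q=1-\chi/\beta$, $\lambda=1/\chi$ and $d=\sigma\sqrt{1-q}\,t$. As $\beta\to\infty$, Laplace's method turns $\phi$ into the extremum of the energy
\begin{equation}\label{eq:U}
U(m,\lambda)=-\frac\lambda2(1-m^2)+\alpha\sum_yr_y\,\E_m\min_d\Bigl\{\frac{\lambda d^2}{2\sigma^2}+s_y\ell(X+d)\Bigr\},
\end{equation}
where $\E_m$ is the average over $X=m+\sigma z$. With $a=\alpha/\sigma^2$, define
\[
d_\tau(x)=\argmin_d\Bigl\{\frac{d^2}2+\tau\ell(x+d)\Bigr\},\qquad
F(m,\tau)=\begin{pmatrix}F_1\\F_2\end{pmatrix}
=\begin{pmatrix}a\,\E_m d_\tau(X)-m\\ a\,\E_m d_\tau(X)^2+m^2-1\end{pmatrix}.
\]
We allow any loss for which these quantities are defined. The minimizer in Eq.~\eqref{eq:U} is $d_{\tau_y}(X)$ with $\tau_y=\sigma^2\chi s_y$, and the derivative of the minimum value in $X$ is $-\lambda d_{\tau_y}(X)/\sigma^2$. Hence
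\begin{equation}\label{eq:grad}
\partial_mU=-\lambda\sum_yr_yF_1(m,\tau_y),\qquad \partial_\lambda U=\frac12\sum_yr_yF_2(m,\tau_y),
\end{equation}
and the EOS for the unknowns $(m,\chi)$ are\footnote{These are the extremization conditions of the energy of OT after eliminating their $\tilde Q=1/\chi$, $\tilde m=m/\chi$ and $\tilde\chi=(1-m^2)/\chi^2$; their $v_y$ is $d_{\tau_y}/(\sigma\sqrt\chi)$. In the arXiv text, the displayed equation for $\tilde\chi$ has a factor $\sigma_y^2$ where the extremization gives $1/\chi$. Their Appendix~C uses the correct form, which agrees with ours.}
\begin{equation}\label{eq:eos}
r_+F(m,\tau_+)+r_-F(m,\tau_-)=0,\qquad \tau_\pm=\sigma^2\chi s_\pm .
\end{equation}

\subsection{Proof that $m$ is stationary at $s_+=1/2$}\label{sec:proof}
At $s_+=1/2$ we have $\tau_+=\tau_-$, so a solution is a zero $(m_*,\tau_*)$ of $F$ with $\tau_*>0$. We call it an \emph{unweighted solution}. It is \emph{nondegenerate} if $F$ is differentiable there and the vector $\partial_mF$ is not a multiple of $\partial_\tau F$.

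\begin{theorem}\label{thm:main}
Let the loss $\ell$, the parameters $\alpha,\sigma>0$ and the class probability $r_+\in[0,1]$ be arbitrary. Let $(m,\chi)$ solve the EOS~\eqref{eq:eos} for $s_+$ near $1/2$. If this solution is differentiable and nondegenerate at $s_+=1/2$, then $dm/ds_+=0$ there.
\end{theorem}

\begin{proof}
Differentiate Eq.~\eqref{eq:eos} at $s_+=1/2$, writing a dot for $d/ds_+$. Both terms are evaluated at the same point $(m_*,\tau_*)$, and $r_++r_-=1$, so
\begin{equation}\label{eq:chain}
\dot m\,\partial_mF+(r_+\dot\tau_++r_-\dot\tau_-)\,\partial_\tau F=0 .
\end{equation}
Since $\partial_mF$ is not a multiple of $\partial_\tau F$, it follows that $\dot m=0$.
\end{proof}

No generality has been lost relative to OT. They too differentiate the EOS and their solution. They then verify that $\dot m=0$ is compatible with the differentiated equations, which yields Eq.~\eqref{eq:main} provided that those equations determine $\dot m$. This proviso is exactly nondegeneracy. Indeed,
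\[
r_+\dot\tau_++r_-\dot\tau_-=\sigma^2\{\dot\chi/2+(r_+-r_-)\chi\},
\]
so if $\partial_mF$ were a multiple of $\partial_\tau F$, every value of $\dot m$ would satisfy Eq.~\eqref{eq:chain} with a suitable $\dot\chi$. When $\partial_\tau F\neq0$, the proof also gives their formula $\dot\chi=-2(r_+-r_-)\chi$.

Only the averaged function $F$ has to be differentiable, so the loss need not be smooth or convex. For convex $C^2$ losses, every unweighted solution is nondegenerate and lies on a differentiable branch (Appendix~\ref{app:convex}).

\subsection{When is the stationary point a maximum?}\label{sec:max}
The answer depends on the loss and on the noise level.

\begin{theorem}\label{thm:max}
Fix $\alpha,\sigma>0$, and suppose that either
\begin{enumerate}
\item[(a)] $\ell$ is the zero-one loss or the hinge loss; or
\item[(b)] $\ell$ is the exponential loss, or $\ell$ is the CE loss and $\sigma\le1$.
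\end{enumerate}
If $(m_*,\tau_*)$ is an unweighted solution, then every solution of Eq.~\eqref{eq:eos}, for any $r_+,s_+\in[0,1]$, satisfies $m\le m_*$.
\end{theorem}

\begin{proof}[Proof of (a)]
For the hinge loss, $d_\tau(x)=\min\{\tau,\max(1-x,0)\}$; put $c=\tau_*$. For the zero-one loss, $d_\tau(x)=-x\,\bm 1\{-\sqrt{2\tau}<x<0\}$ almost everywhere; put $c=\sqrt{2\tau_*}/2$. In both cases $d_{\tau_*}(x)$ is a closest point to $c$ among the values $d_\tau(x)$, $\tau\ge0$. Writing $\psi=(d_{\tau_*}-c)^2$, we obtain from the EOS
\[
m^2+2cm+a\,\E_m\psi\;\le\;m^2+2cm+a\sum_yr_y\E_m(d_{\tau_y}-c)^2\;=\;1+ac^2,
\]
with equality for the unweighted solution. Since $d_\tau\ge0$, the EOS also give $m,m_*\ge0$. It remains to see that $\E_m\psi$ is nondecreasing for $m\ge0$, because the left-hand side is then strictly increasing. For the hinge loss, $\psi$ itself is nondecreasing. For the zero-one loss, $c^2-\psi$ is nonnegative and vanishes for $x\ge0$, and at each $x<0$ the density of $X$ decreases with $m\ge0$.
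\end{proof}

Part (b) is proved in Appendix~\ref{app:max}. The theorem covers both losses in Fig.~6 of OT, where $\sigma=0.6$. Some restriction on the CE loss is necessary, as the next result shows.

\begin{theorem}\label{thm:counter}
Let $\ell$ be the CE loss and let $\sigma$ be sufficiently large. There is an $\alpha>0$ such that, for all sufficiently small $r_+>0$, Eq.~\eqref{eq:eos} has solutions at $s_+=1/2$ and at $s_+=1/(1+\sigma)$, and the latter has the strictly larger overlap.
\end{theorem}

The proof is in Appendix~\ref{app:counter}. For this loss the EOS determine $m$ uniquely (Appendix~\ref{app:convex}), so the example does not depend on a choice of branch.

\subsection{A finite-size counterpart}\label{sec:finite}
The same cancellation can be seen without replicas at finite size and temperature. The role of the unknown scale $\chi$ is then played by normalizing the weights to have mean one, which does not change the minimizers of $\mathcal H$.

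\begin{proposition}
Fix finite $N$, $M$ and $\beta$, and let $\ell$ be measurable with $|\ell(h)|\le Ce^{C|h|}$ for some $C$. Let $\langle\cdot\rangle$ be the average over the sphere with density proportional to $e^{-\beta\mathcal H/\bar s}$, where $\bar s=r_+s_++r_-s_-$. Then $\E\langle\bm w^\top\bm w_0/N\rangle$ has zero derivative at $s_+=1/2$.
\end{proposition}

\begin{proof}
Put $\omega_\mu=s_{y_\mu}/\bar s$. The growth bound permits differentiation under the expectation. The derivative is $-\beta\sum_\mu\E[\dot\omega_\mu K_\mu]$, where $K_\mu$ is the covariance of $\bm w^\top\bm w_0/N$ and $\ell(\bm w^\top\bm\eta_\mu/\sqrt N)$ under $\langle\cdot\rangle$. At $s_+=1/2$, $K_\mu$ depends only on the signed inputs, so it is independent of $\dot\omega_\mu$. Finally $\E\dot\omega_\mu=0$, because $\E\omega_\mu=1$ identically.
\end{proof}

We make no claim about exchanging this derivative with the limits $N,\beta\to\infty$.

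\section{Conclusion}\label{sec:conclusion}
With equal variances, zero bias and a symmetric loss, the two classes enter the RS equations through one function, and their weights enter through one argument whose scale is itself an unknown. The stationarity found by OT follows from this form alone, along any differentiable nondegenerate solution. Maximality requires information about the loss: it holds in the cases of Theorem~\ref{thm:max} and fails in the example of Theorem~\ref{thm:counter}. It would be interesting to characterize the losses for which it holds at every noise level.

\appendix
\section{Two facts about convex losses}\label{app:convex}
Throughout this appendix $\ell$ is convex and $C^2$.

\paragraph{Nondegeneracy.}
The value $d=d_\tau(x)$ is the unique root of $d=-\tau\ell'(x+d)$. With $W=1/\{1+\tau\ell''(x+d)\}\in(0,1]$, implicit differentiation gives $\partial_xd=W-1$ and $\tau\partial_\tau d=Wd$. Thus $d$ and $\partial_\tau d$ grow at most linearly in $x$, locally uniformly in $\tau>0$. This justifies Eq.~\eqref{eq:grad} and shows that $F$ is $C^1$ for $\tau>0$. At an unweighted solution, where $a\E d=m$, we find
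\begin{equation}\label{eq:jac}
\partial_mF=\begin{pmatrix}-1-a\E[1-W]\\2a\E[Wd]\end{pmatrix},\qquad
\tau\partial_\tau F=\begin{pmatrix}a\E[Wd]\\2a\E[Wd^2]\end{pmatrix}.
\end{equation}
Here $\E[Wd^2]>0$, since $d\equiv0$ would force both $m=0$ and $m^2=1$. The determinant of these two columns is therefore negative. So the solution is nondegenerate, and the implicit function theorem continues it to a $C^1$ branch near $s_+=1/2$.

\paragraph{Comparison.}
For any fixed weights, $U$ is strictly convex in $m$ and concave in $\lambda>0$. Let $(m_0,\lambda_0)$ be a critical point of $U$. Then
\begin{equation}\label{eq:comp}
\partial_mU(m,\lambda)\le0=\partial_\lambda U(m,\lambda)\quad\Longrightarrow\quad m\le m_0,
\end{equation}
because $m>m_0$ would give $U(m,\lambda)<U(m_0,\lambda)\le U(m_0,\lambda_0)\le U(m,\lambda_0)\le U(m,\lambda)$. In particular, all solutions of the EOS with the same parameters have the same overlap.

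\section{Details for sec.~\ref{sec:max}}
\subsection{Proof of Theorem~\ref{thm:max}(b)}\label{app:max}
Fix $m$ at the overlap of the given solution. The functions $A(\tau)=\E_md_\tau$ and $B(\tau)=\E_md_\tau^2$ are continuous and strictly increasing on $[0,\infty)$, and vanish at $0$. We show below that $B'/A'$ is nondecreasing, so that $A$ is a concave function of $B$.

Granting this, choose $\bar\tau$ with $B(\bar\tau)=\sum_yr_yB(\tau_y)$. It is positive, since otherwise the EOS would give $m=0$ and $m^2=1$. By Jensen's inequality, $A(\bar\tau)\ge\sum_yr_yA(\tau_y)$. The EOS now give $F_1(m,\bar\tau)\ge0=F_2(m,\bar\tau)$. Equations~\eqref{eq:grad} and~\eqref{eq:comp}, applied at $s_+=1/2$ with $\lambda=\sigma^2/(2\bar\tau)$, yield $m\le m_*$.

To prove the monotonicity, put $T=\tau$ for the exponential loss and $T=2\tau$ for CE, and let primes denote $\partial_T$. The equation for $d=d_\tau(x)$ is $T=de^{x+d}$ or $T=d(1+e^{2(x+d)})$, respectively. Hence $d>t$ exactly when $x<x_T(t)$, where
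\[
x_T(t)=\log\frac Tt-t\quad(t>0)\qquad\text{or}\qquad x_T(t)=\frac12\log\frac{T-t}t-t\quad(0<t<T).
\]
Let $p$ be the density of $X$. On these ranges of $t$, put $f(t)=\partial_T\Pr(d>t)=p(x_T)\,x_T'>0$ and $S=f'/f$. The Gaussian factor makes $f$ and $f'$ vanish at the endpoints faster than any power, so we may differentiate under the integrals. We get $A'=\int f\,dt$ and $B'=2\int tf\,dt$. With $k=-A''/A'$,
\[
\int(S+k)f\,dt=0,\qquad \Bigl(\frac{B'}{A'}\Bigr)'=\frac2{A'}\int(t-t_0)(S+k)f\,dt\quad\text{for every }t_0 .
\]
It therefore suffices that $S+k$ change sign only once, from negative to positive, for we can then take $t_0$ to be its zero.

For the exponential loss, $S=-\{1+(x_T-m)/\sigma^2\}/T$ is increasing in $t$, as required. For CE we have $(T-t)S=-1-(x_T-m)/(2\sigma^2)$, and so, for $\sigma\le1$,
\[
\partial_t\{(T-t)(S+k)\}=\frac1{2\sigma^2}\Bigl\{\frac T{2t(T-t)}+1\Bigr\}-k\;\ge\;\frac1T+\frac12-k .
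\]
It remains to see that the last expression is positive. Put $v=e^{2(x+d)}$ and $D=1+v+2dv$. Differentiating $T=d(1+v)$ at fixed $x$ gives $d'=1/D$ and
\[
-\frac{d''}{d'}=\frac{2v(1+2d)}{D^2}+\frac{2v}{D^2}\le\frac12+\frac1{4T},
\]
because $D^2\ge4v(1+2d)$ and $D^2\ge8dv(1+v)=8vT$. Hence $k=-\E_md''/\E_md'\le1/2+1/(4T)$, which completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
Let $\sigma\ge1$ and $\tau_*=\sigma^2/2$, and write $d=d_{\tau_*}(X)$ and $\tilde d=d_{\tau_*/\sigma}(X)$. Both are positive. By the intermediate value theorem, some $m_*\in(0,1)$ solves $m\E_md^2=(1-m^2)\E_md$. From now on $\E=\E_{m_*}$. Choose $\alpha$ so that $a=m_*/\E d$. Then $(m_*,\tau_*)$ is an unweighted solution, for every $r_+$.

At $s_+=1/(1+\sigma)$, the EOS in the unknowns $m$ and $\tau=\tau_-$ read
\[
(1-r_+)F(m,\tau)+r_+F(m,\tau/\sigma)=0 .
\]
By Appendix~\ref{app:convex} and the implicit function theorem, they have a $C^1$ solution for small $r_+$ that starts from $(m_*,\tau_*)$. At $r_+=0$ it satisfies
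\[
\frac{dm}{dr_+}\,\partial_mF+\frac{d\tau}{dr_+}\,\partial_\tau F=a\begin{pmatrix}\E[d-\tilde d]\\ \E[d^2-\tilde d^2]\end{pmatrix}.
\]
Multiply by the row vector $(-2c,1)$ with $c=\E[Wd^2]/\E[Wd]$. By Eq.~\eqref{eq:jac}, its product with $\partial_\tau F$ is zero and its product with $\partial_mF$ is positive. Hence $dm/dr_+$ has the sign of
\[
\Delta=\E[(d-\tilde d)(d+\tilde d-2c)],
\]
and it suffices to show that $\Delta>0$ for large $\sigma$.

With $X=m_*+\sigma z$ we have
\[
d(1+e^{2(X+d)})=\sigma^2,\qquad \tilde d(1+e^{2(X+\tilde d)})=\sigma,\qquad Wd=\frac d{1+2d(1-d/\sigma^2)} .
\]
Fix $z\neq0$, put $\zeta=\max(-z,0)$, and let $\sigma\to\infty$. For $z>0$ we have $\tilde d\le d\le\sigma^2e^{-2\sigma z}\to0$. For $z<0$, evaluate the increasing function $t(1+e^{2(X+t)})$ at $t=\theta\sigma$: it is asymptotic to $\theta\sigma$ if $0<\theta<\zeta$, and exponentially large if $\theta>\zeta$. Consequently
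\[
d/\sigma\to\zeta,\qquad \tilde d/\sigma\to\min(\zeta,1),\qquad Wd\to\tfrac12\bm 1\{z<0\}.
\]
For domination, note that $\tilde d\le d\le\sigma(1+|z|)$, since a larger $d$ would give $de^{2(X+d)}>e^{2\sigma}>\sigma^2$. Also $Wd\le1$ if $d\le\sigma^2/2$, and otherwise $Wd\le d\le2d^2/\sigma^2\le2(1+|z|)^2$. Dominated convergence now gives $c/\sigma\to2\E\zeta=\sqrt{2/\pi}<1$, and then
\[
\frac\Delta{\sigma^2}\to\E\Bigl[(\zeta-1)\bigl(\zeta+1-2\sqrt{2/\pi}\bigr)\bm 1\{\zeta>1\}\Bigr]>0 .
\]
This proves the theorem.\qed

\end{document}
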